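# Reading Tail Symmetry from Halfspace Depth: Converse Theorems and Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singha, Kratz and Vadlamani (2025) proved that an asymptotically elliptical density has an asymptotically elliptical halfspace depth. We study how far this implication can be reversed, for light and heavy tails, without assuming regular variation. Suppose that the radial tail has a positive lower Matuszewska index. We first show that an asymptotically elliptical depth is then equivalent to the depth of the symmetrised distribution, with a square-root stability estimate. Next, such a depth forces the standardised directions of extreme observations to be asymptotically uniform, provided that no integer lies between the two Matuszewska indices and that the radial tail does not concentrate on thin shells. For radial laws with an eventually nonincreasing density generator, both conditions are necessary: when either fails, we construct a counterexample with that same radial law. Finally, the full converse, at the level of densities, holds for every positive log-concave density. It also holds for positive quasi-concave densities whose radial part is in the Gumbel domain of attraction or is regularly varying with a non-integer index, and it fails for every positive integer index.

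## 1 Introduction

Depth functions describe a multivariate distribution through a nested family of regions, and the outer regions are increasingly used to describe its extremes. This use raises an inverse problem: when a feature is seen in the depth far from the centre, does the tail of the distribution have it too? We consider this question for the halfspace depth of Tukey (1975) and for elliptical symmetry.

Much is known when the depth is given exactly. It does not determine the distribution in general (Nagy (2021)), but smooth depth contours do (Kong and Zuo (2010)). It has also been used to build diagnostics of symmetry (Dutta et al. (2011)). We refer to Donoho and Gasko (1992) for its basic properties and to Nagy et al. (2019) for its geometry.

For the behaviour at infinity, Einmahl et al. (2015) and He and Einmahl (2017) derive the asymptotics of the depth from multivariate regular variation. Singha, Kratz and Vadlamani (2025), hereafter SKV, treat light and heavy tails together. Their Theorem 2.2 states that asymptotic elliptical symmetry passes from the density to the depth, whatever the tail. These results go from the distribution to the depth.

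In the opposite direction, the closest works concern the Cramér–Wold device for heavy tails. Basrak et al. (2002) proved that regular variation of all projections, with a non-integer index, implies multivariate regular variation. Hult and Lindskog (2006) showed that this fails for integer indices, and Boman and Lindskog (2009) related the question to support theorems for the Radon transform. These works start from the convergence of the rescaled probabilities of *all* halfspaces. For light tails, Berman (1992) and Hashorva and Pakes (2010) relate radial and marginal tails, in a setting where the distribution is already known to be spherical.

Our problem differs in two ways. The depth reports only the lightest halfspace through each point, and we do not assume that the tail has a scaling limit. We handle the first difficulty by a geometric inequality (Theorem 2.3) and the second by a Tauberian argument. For radial tails with a positive lower Matuszewska index, this gives two conditions under which a symmetric depth forces uniform extreme directions. They are also necessary when the density generator is eventually nonincreasing, and in that case we identify exactly which spherical harmonics can escape the depth (Theorem 3.1). Under log-concavity, or under quasi-concavity and a suitable domain of attraction condition, we then show that the theorem of SKV is an equivalence (Theorem 3.4).

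*Notation.* Throughout, $d\ge2$ and $\kappa=(d-1)/2$. The random vector $X\in\mathbb R^d$ has law $\mathbb P$, with unbounded support. We write $R=\|X\|$, $\Theta=X/R$, $F$ for the law of $R$, and $\bar F(t)=\mathbb P(R>t)$. The uniform law on $S^{d-1}$ is $\sigma$, and $U\sim\sigma$ is independent of $X$. For $u\in S^{d-1}$, let $H_{u,t}=\{x:\langle u,x\rangle\ge t\}$. The halfspace depth is
$$HD(x,\mathbb P)=\inf\{\mathbb P(H_{u,t}):x\in H_{u,t}\}.$$
The positive constants $c$ and $C$ may change from line to line.

*Structure of the paper.* Section 2 compares the depth with that of the symmetrised distribution. Section 3 contains the converse theorems and the counterexamples, and Section 4 gives consequences for samples. All proofs are in Section 5. The classical results that we use are stated in the Appendix.

## 2 Halfspace depth and the radial tail

SKV measure symmetry in a norm $\|\Sigma x\|$, with $\Sigma$ positive definite. The depth is affine invariant, so replacing $X$ by $\Sigma X$ reduces every statement to $\Sigma=I$. We assume this from now on.

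**Definition 2.1.** We consider three forms of asymptotic symmetry, as $t\to\infty$.

- $(S_f)$: $\mathbb P$ has a density $f$, positive near infinity, and $\sup_{\|x\|=\|y\|=t}f(x)/f(y)\to1$.
- $(S_D)$: the depth is positive, and $\sup_{\|x\|=\|y\|=t}HD(x,\mathbb P)/HD(y,\mathbb P)\to1$.
- $(S_\Theta)$: the law of $\Theta$ given $R>t$ converges weakly to $\sigma$.

Theorem 2.2 of SKV, with its suprema taken over the unit sphere, says that $(S_f)$ implies $(S_D)$. Clearly $(S_f)$ also implies $(S_\Theta)$.

Define the nonincreasing functions
$$m(t)=\inf_{\|x\|\le t}HD(x,\mathbb P),\qquad M(t)=\sup_{\|x\|\ge t}HD(x,\mathbb P).$$
Every closed halfspace that meets the closed ball of radius $t$ contains some $H_{u,t}$. Hence
$$m(t)=\inf_u\mathbb P(H_{u,t}),\qquad m(t)\le HD(tu,\mathbb P)\le\mathbb P(H_{u,t}).\tag{1}$$
The depth is quasi-concave, so $M(t)$ is its supremum over the sphere of radius $t$ once the ball contains a deepest point. Thus $(S_D)$ means that $m>0$ and $M/m\to1$.

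The *symmetrisation* of $\mathbb P$ is the law of $RU$. Its depth at distance $t>0$ from the origin is
$$g(t)=\int\mathbb P(H_{u,t})\,\sigma(du)=\mathbb E\,c_0(t/R),$$
where $c_0(s)=\Pr(U_1\ge s)\asymp(1-s)_+^\kappa$ for $s\ge0$. The function $g$ is positive and continuous, depends only on $F$, and satisfies
$$c_0(1/2)\,\bar F(2t)\le g(t)\le\bar F(t).\tag{2}$$
By (1), $(S_D)$ holds whenever $\mathbb P(H_{u,t})\sim g(t)$ uniformly in $u$. This is the case under $(S_f)$.

We measure the decay of the tail by its Matuszewska indices (Bingham et al. (1987), Chapter 2):
$$\alpha_-=\sup\Big\{a:\sup_{\lambda,t\ge1}\frac{\lambda^a\bar F(\lambda t)}{\bar F(t)}<\infty\Big\},\qquad
\alpha_+=\inf\Big\{b:\inf_{\lambda,t\ge1}\frac{\lambda^b\bar F(\lambda t)}{\bar F(t)}>0\Big\},$$
with $\inf\emptyset=\infty$. Both equal $\alpha$ for a regularly varying tail of index $\alpha$. Both are infinite for lognormal, exponential and Gaussian tails. By (2), $g$ has the same indices as $\bar F$. The condition $\alpha_->0$ says that, for some $A>1$, we have $\bar F(At)\le\bar F(t)/2$ for all large $t$.

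A first comparison follows from Helly's theorem, as in the centrepoint theorem.

**Lemma 2.2.** *For all $t>0$ and $u\in S^{d-1}$, we have $\mathbb P(H_{u,t})\le(d+1)M(t)$. In particular, $m\le g\le(d+1)M$.*

When the depth is nearly symmetric, the factor $d+1$ can be replaced by a factor close to $1$.

**Theorem 2.3.** *For every $A>1$ there are constants $B,C>1$, depending only on $d$ and $A$, with the following property. Let $t>0$ and $0<\varepsilon\le1$. Suppose that*
$$\bar F(As)\le\bar F(s)/2\ \text{ for }s\ge t/B,\qquad M(s)\le(1+\varepsilon)m(s)\ \text{ for }t/B\le s\le t.$$
*Then, for $\|x\|=t$,*
$$(1-C\sqrt\varepsilon)\,g(t)\le HD(x,\mathbb P)\le(1+\varepsilon)\,g(t).$$
*Consequently, if $\alpha_->0$, then $(S_D)$ holds if and only if $HD(x,\mathbb P)\sim g(\|x\|)$ as $\|x\|\to\infty$.*

No density is needed, and $\mathbb P$ may have atoms.

**Remark 2.4.**

1. In the plane, no exponent larger than $1/2$ works for all $A$. Take $\bar F(t)=t^{-\alpha}$ for $t\ge1$, with $0<\alpha<1$. Let $\Theta$ be independent of $R$, with density $1+\cos N\theta$ relative to $\sigma$, where $N\ge3$. By (A1), for $t\ge1$ and $u$ of argument $\psi$,
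$$\mathbb P(H_{u,t})=t^{-\alpha}\big(\Lambda_0(\alpha)+\Lambda_N(\alpha)\cos N\psi\big).$$
Every direction is within $\pi/N$ of a minimising one, so $M/m\le\cos(\pi/N)^{-\alpha}$ on $[2,\infty)$. We may therefore take $\varepsilon\asymp N^{-2}$. However, (A2) and the reflection formula give $1-m/g\asymp N^{-1-\alpha}\asymp\varepsilon^{(1+\alpha)/2}$.

2. The condition $\alpha_->0$ cannot be dropped. Let $\bar F$ be slowly varying, and let $\Theta$ be independent of $R$ and uniform on three equally spaced directions of the plane. Then $m\sim M\sim\bar F/3$, whereas $g\sim\bar F/2$.

## 3 From the depth back to the distribution

### 3.1 Directions of extreme observations

Set
$$w(t)=\big(g(t)/\bar F(t)\big)^{1/\kappa}\in(0,1].$$
The ratio $\bar F/g$ is essentially the capacity function used by SKV, computed for the symmetrisation. The quantity $w(t)$ is the radial resolution of the depth: a shell just outside radius $t$, of relative width $o(w(t))$, contributes only $o(g(t))$ to $g(t)$.

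Our first condition says that such shells carry a negligible part of the tail:
$$(T1)\qquad\lim_{\delta\downarrow0}\ \liminf_{t\to\infty}\ \frac{\bar F\big(t(1+\delta w(t))\big)}{\bar F(t)}=1 .$$
For the second, let $Z_k=\{k-2,k-4,\dots\}\cap(0,\infty)$, and consider
$$(T2)_k\qquad Z_k\cap[\alpha_-,\alpha_+]=\emptyset .$$

**Theorem 3.1.** *Let $F$ be a radial law with $\alpha_->0$. Let $Y\not\equiv0$ be a real spherical harmonic of degree $k\ge1$, with $|Y|\le1$.*

*(i) Suppose that $(T1)$ and $(T2)_k$ hold. Then every $\mathbb P$ with radial law $F$ that satisfies $(S_D)$ also satisfies*
$$\mathbb E[Y(\Theta)\mid R>t]\to0 .$$

*(ii) Suppose that $F$ is the radial law of a distribution $\mathbb Q$ with density $q(\|x\|)$, where $q$ is eventually nonincreasing. If $(T1)$ or $(T2)_k$ fails, there is a distribution $\mathbb P$ with radial law $F$ and $\frac12\le d\mathbb P/d\mathbb Q\le\frac32$ such that*
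$$HD(x,\mathbb P)\sim HD(x,\mathbb Q)\ \text{ as }\|x\|\to\infty,\qquad\text{but}\qquad\limsup_{t\to\infty}\mathbb E[Y(\Theta)\mid R>t]>0 .$$

*In particular, for $F$ as in (ii), $(S_D)$ implies $(S_\Theta)$ for all distributions with radial law $F$ if and only if $(T1)$ holds and $[\alpha_-,\alpha_+]$ contains no integer. The "if" part does not need the density $q$.*

When $\alpha_-=\infty$, the interval contains no integer. Under $(T1)$, the harmonics of degree less than $\alpha_-+2$ can never escape the depth.

For the usual tails, the hypothesis can be placed on the depth alone.

**Corollary 3.2.** *Let $\mathbb Q$ be spherically symmetric with unbounded support. Suppose that its radial tail $\bar F_{\mathbb Q}$ is in the Gumbel domain of attraction, or is regularly varying with index $\alpha>0$. Let $\mathbb P$ be any distribution such that $HD(x,\mathbb P)\sim HD(x,\mathbb Q)$ as $\|x\|\to\infty$. Then $\bar F\sim\bar F_{\mathbb Q}$. Moreover, $(S_\Theta)$ holds in the Gumbel case, and in the regularly varying case when $\alpha$ is not an integer.*

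**Example 3.3.**

(a) **Integer index.** Let $X$ have independent Student $t_2$ coordinates. By regular variation,
$$\mathbb P(H_{u,t})\sim\sum_i\frac{u_i^2}{2t^2}=\frac1{2t^2}$$
uniformly in $u$. So $(S_D)$ holds, although the extremes concentrate on the axes. This is an instance of the known obstruction to the Cramér–Wold device.

(b) **Oscillating index.** For $0\le b\le1$ and $x\ge0$, let
$$\bar F(e^x)=\exp\Big(-\int_0^x\big(\tfrac52+b\sin\sqrt y\big)\,dy\Big).$$
The corresponding $q$ is eventually decreasing, $(T1)$ holds, and $\alpha_\pm=\frac52\pm b$. Hence $(S_D)$ forces $(S_\Theta)$ exactly when $b<\frac12$. For every $b$, under $(S_D)$, the ratio $\log(1/HD(tu,\mathbb P))/\log t$ used in Algorithm 1 of SKV tends to the same non-integer value $\frac52$.

(c) **Gaussian decay.** If the depth is equivalent to the standard Gaussian depth, then $(S_\Theta)$ holds by Corollary 3.2. Gaussian decay on the logarithmic scale is not enough. Take $q(r)\propto e^{-\lfloor r\rfloor^2/2}$ and $t_n=n-e^{-n}$. Then
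$$F((t_n,n])\asymp\bar F(n)\asymp n^{d-1}e^{-n^2/2},\qquad w(t_n)\ge c/n,$$
so $(T1)$ fails. Theorem 3.1(ii) gives a distribution satisfying $(S_D)$ and $\log HD(x,\mathbb P)\sim-\|x\|^2/2$, for which even $\mathbb E[\Theta\mid R>t]$ does not tend to $0$.

### 3.2 The converse for densities

Changing a density on a null set does not change the depth, so a return to $(S_f)$ needs a shape constraint. Recall that $f$ is *quasi-concave* if its upper level sets are convex.

**Theorem 3.4.** *Let $\mathbb P$ have a positive density $f$. Then $(S_D)$ and $(S_f)$ are equivalent in each of the following cases:*

- *(a) $f$ is log-concave;*
- *(b) $f$ is quasi-concave, and $F$ is in the Gumbel domain of attraction;*
- *(c) $f$ is quasi-concave, and $\bar F$ is regularly varying with a non-integer index $\alpha>0$.*

*For every integer $\alpha\ge1$, there is a positive, continuous, quasi-concave density with $\bar F$ regularly varying of index $\alpha$, whose depth is exactly spherical outside a ball, and for which $(S_f)$ and $(S_\Theta)$ both fail.*

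Case (a) assumes no domain of attraction. Cases (a) and (b) need more than $(S_\Theta)$, because the density must be controlled on angular scales that shrink to zero.

## 4 Empirical halfspace depth under asymptotic symmetry

Let $X_1,\dots,X_n$ be an i.i.d. sample from $\mathbb P$, with empirical measure $\mathbb P_n$, and let $t_n\to\infty$. If $n\,m(t_n)/\log n\to\infty$, Theorem 3.1 of SKV shows that $HD(x,\mathbb P_n)/HD(x,\mathbb P)\to1$ almost surely, uniformly on $\|x\|=t_n$. For the counterexamples above, the empirical depth on these spheres is therefore asymptotically constant in ratio, although the extremes are asymmetric.

Theorem 2.3 also has a positive consequence. When $(S_D)$ holds for a known $\Sigma$, the extreme depth can be estimated from the norms alone, even at an integer index.

**Proposition 4.1.** *Assume $(S_D)$. Suppose that $\bar F$ is in the Gumbel domain of attraction, or is regularly varying with index $\alpha>0$. Set $\hat g_n(t)=\frac1n\sum_{i\le n}c_0(t/\|X_i\|)$. Then*
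$$\sup_{\|x\|=t_n}\Big|\frac{\hat g_n(t_n)}{HD(x,\mathbb P)}-1\Big|\to0\ \text{ in probability}\quad\Longleftrightarrow\quad n\bar F(t_n)\to\infty .$$

For an asymptotically standard Gaussian depth and $\gamma_n=g(t_n)$, this condition reads $n\gamma_n(\log(1/\gamma_n))^{\kappa}\to\infty$. It allows depth levels below $1/n$.

## 5 Proofs

### 5.1 Proofs of Section 2

#### 5.1.1 Proof of Lemma 2.2

Fix $\beta>M(t)$ and a compact convex set $K\subset H_{u,t}$. Each $x\in K$ lies in a closed halfspace of mass less than $\beta$. Enlarging it slightly, we get an open halfspace $O_x\ni x$ of mass less than $\beta$.

The compact convex sets $K\setminus O_x$ have empty intersection. By Helly's theorem, $d+1$ of them already do, so $\mathbb P(K)\le(d+1)\beta$. Let $K\uparrow H_{u,t}$ and $\beta\downarrow M(t)$. The second assertion follows from (1) by averaging over $u$. $\square$

#### 5.1.2 Proof of Theorem 2.3

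Constants in this proof depend only on $d$ and $A$.

*Step 1. A geometric inequality.* We show that, if $0<r<s$, $M(s)<m(r)$ and $\bar F(2As)\le\bar F(2s)/2$, then
$$\big(g(s)-M(s)\big)_+^2\le C_0\,g(s)\,\big(g(r)-g(s)\big).\tag{3}$$

Let $V(\phi)$ be the $\sigma$-measure of a cap of angular radius $\phi$. Since $V'(\phi)$ is proportional to $\sin^{d-2}\phi$, the function $V$ is convex on $[0,\pi/2]$, and $\phi V'(\phi)\le CV(\phi)$ there. With $\phi_s(\rho)=\arccos(s/\rho)$, we have
$$g(s)=\int_{(s,\infty)}V(\phi_s)\,dF .$$
Put $\delta=\arccos(r/s)$ and $\zeta(\rho)=\min\{1,\delta/\phi_s(\rho)\}$.

Fix $\beta\in(M(s),m(r))$ and $u\in S^{d-1}$. The point $su$ lies in a halfspace $H_{v,h}$ of mass less than $\beta$. By (1), $h>r$. Thus $r<h\le s\langle u,v\rangle$, so $h\le s$ and the angle between $u$ and $v$ is less than $\delta$. It follows that
$$H_{v,h}\supset\big\{x:\ \|x\|>s,\ \angle(x,u)\le\phi_s(\|x\|)-\delta\big\}.$$
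The set on the right therefore has mass less than $\beta$. Averaging over $u$ and letting $\beta\downarrow M(s)$, we obtain
$$\int_{(s,\infty)}V\big((\phi_s-\delta)_+\big)\,dF\le M(s).$$
Since $V(\phi_s)-V((\phi_s-\delta)_+)\le\zeta\phi_sV'(\phi_s)$, this gives
$$g(s)-M(s)\le C\int_{(s,\infty)}\zeta\,V(\phi_s)\,dF\le C\int_{(s,2As]}\zeta\,V(\phi_s)\,dF.\tag{4}$$
The last inequality holds because $\zeta V(\phi_s)\asymp\delta$ on $(2s,\infty)$, and $\bar F(2As)\le F((2s,2As])$.

For $s<\rho\le2As$,
$$\frac{\phi_r^2-\phi_s^2}2\ge\cos\phi_s-\cos\phi_r=\frac{s-r}\rho\ge\frac{1-\cos\delta}{2A}\ge c\,\zeta^2\phi_s^2 .$$
Hence $\phi_r\ge(1+c\zeta^2)\phi_s$. By convexity and $V(0)=0$, we get $V(\phi_r)\ge(1+c\zeta^2)V(\phi_s)$. Integrating,
$$\int_{(s,2As]}\zeta^2\,V(\phi_s)\,dF\le C\big(g(r)-g(s)\big).$$
The Cauchy–Schwarz inequality, applied to (4), now yields (3).

*Step 2. Iteration towards the centre.* Put $\eta=2\sqrt{C_0\varepsilon}$, and suppose that $M(t)\le(1-\eta)g(t)$. We show that this deficit grows as the radius decreases, until it contradicts Lemma 2.2.

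Take $B=2A^N$. By (2),
$$g(t)\le2^{-N}\bar F(2t/B)\le2^{-N}g(t/B)/c_0(1/2).$$
Choose $N$ so that $g(t/B)\ge4(d+1)^2g(t)$. Let $J$ be the least integer with $(1+\varepsilon)^J>d+1$; then $(1+\varepsilon)^{2J}\le4(d+1)^2$. By continuity, there are radii $t=t_0>t_1>\dots>t_J\ge t/B$ with $g(t_i)=(1+\varepsilon)^{2i}g(t)$. We claim that
$$M(t_i)\le(1-\eta)(1+\varepsilon)^{-i}g(t_i),\qquad0\le i\le J.\tag{5}$$

This holds for $i=0$. Assume it for some $i<J$. If $M(t_i)<m(t_{i+1})$, then (3) gives $\eta^2\le3C_0\varepsilon$, which is false. Therefore
$$M(t_{i+1})\le(1+\varepsilon)\,m(t_{i+1})\le(1+\varepsilon)M(t_i),$$
and (5) holds for $i+1$.

For $i=J$, (5) contradicts Lemma 2.2. Hence $M(t)>(1-\eta)g(t)$. Together with $m(t)\le g(t)$ and $M(t)\le(1+\varepsilon)m(t)$, this proves both bounds. The last assertion follows by letting $t\to\infty$ and then $\varepsilon\downarrow0$. $\square$

### 5.2 Proofs of Section 3

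#### 5.2.1 A Tauberian lemma

Separating the spherical harmonics and then inverting a multiplicative convolution is a classical approach to the Radon transform; see Cormack (1963) and Quinto (1982). We need a version whose error is controlled relative to an irregular tail.

For a signed measure $\lambda$ on $\mathbb R$, write $\lambda\star T(x)=\int T(x+y)\,\lambda(dy)$. With $P_k$ as in the Appendix, define
$$\lambda_k(E)=\mathbb E\big[P_k(U_1);\ U_1>0,\ -\log U_1\in E\big].$$
Then $|\lambda_k|\le\lambda_0$, and $\lambda_k$ has Laplace transform $\Lambda_k$. Put $G(x)=g(e^x)$, so that $G=\lambda_0\star(\bar F\circ\exp)$.

Let $\xi$ be a gamma variable of shape $\kappa$ and scale $1$. Let $\pi_v$ be the law of $v\xi$, whose Laplace transform is $(1+vz)^{-\kappa}$.

**Lemma 5.1.** *Let $k\ge0$, and assume $\alpha_->0$ and $(T2)_k$. Let $T$ be bounded and measurable, with $\lambda_0\star|T|\le CG$ on $\mathbb R$. If $\lambda_k\star T(x)=o(G(x))$ as $x\to\infty$, then*
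$$\sup_{0<v\le1}v^\kappa\,|\pi_v\star T(x)|=o(G(x)).$$

*Proof.* Choose $0<a<a'<\alpha_-$ and $\alpha_+<b'<b$ such that $[a,b]$ misses $Z_k$. If $\alpha_+=\infty$, take $b=\infty$; no $b'$ is then needed.

By (A2), the function $\Psi(z)=(1+z)^{-\kappa}/\Lambda_k(z)$ is holomorphic on the strip $a\le\operatorname{Re}z\le b$. Stirling's expansion, which is uniform in the right half-plane, gives
$$\Psi(z)=b_0+\frac{b_1}{1+z}+\Psi_0(z),\qquad|\Psi_0(z)|\le C(1+|z|)^{-2}$$
on this strip. For finite $\tau\in[a,b]$, set
$$K(y)=b_1e^{-y}\mathbf 1_{\{y>0\}}+\frac1{2\pi i}\int_{\operatorname{Re}z=\tau}\Psi_0(z)\,e^{zy}\,dz .$$
By Cauchy's theorem, $K$ does not depend on $\tau$. Thus $|K(y)|\le Ce^{ay}$ for $y>0$, and $|K(y)|\le Ce^{by}$ for $y<0$. If $b=\infty$, letting $\tau\to\infty$ shows that $K=0$ on $(-\infty,0)$.

The measure $\rho=b_0\delta_0+K(y)\,dy$ has Laplace transform $\Psi$ in the open strip, so $\rho*\lambda_k=\pi_1$. For $x\ge0$, the definition of the indices and the boundedness of $G$ give
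$$\frac{G(x+y)}{G(x)}\le Ce^{-a'y}\quad(y\ge0),\qquad\frac{G(x+y)}{G(x)}\le Ce^{-b'y}\quad(y\le0,\ \alpha_+<\infty).$$
So $|K(y)|G(x+y)/G(x)$ is bounded by an integrable function of $y$, uniformly in $x\ge0$. By Fubini's theorem and dominated convergence,
$$\pi_1\star T(x)=\rho\star(\lambda_k\star T)(x)=o(G(x)).\tag{6}$$

Now let $0<v\le1$, and let $e_v$ be the exponential law with mean $v$. The identity
$$(1+vz)^{-\kappa}=v^{-\kappa}\Big(1-\frac{1-v}{1+vz}\Big)^{\kappa}(1+z)^{-\kappa}$$
shows that
$$\pi_v=v^{-\kappa}\beta_v*\pi_1,\qquad\text{where }\ \beta_v=\sum_{j\ge0}\binom\kappa j(v-1)^je_v^{*j}.$$
The measure $\beta_v$ is carried by $[0,\infty)$. Its total variation is at most $\sum_j|\binom\kappa j|$, which is finite because $\kappa>0$. Hence
$$v^\kappa|\pi_v\star T(x)|\le C\sup_{y\ge x}|\pi_1\star T(y)|.$$
Since $G$ is nonincreasing, (6) concludes the proof. $\square$

#### 5.2.2 Proof of Theorem 3.1(i)

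Let $T(x)=\mathbb E[Y(\Theta);R>e^x]$ and $t=e^x$. Then $\lambda_0\star|T|\le G$. By (A1) and $\int Y\,d\sigma=0$,
$$\lambda_k\star T(x)=\int Y(u)\,\mathbb P(H_{u,t})\,\sigma(du)=\int Y(u)\big(\mathbb P(H_{u,t})-m(t)\big)\,\sigma(du).$$
By (1), the absolute value of this integral is at most $g(t)-m(t)$. This is $o(g(t))$ by Theorem 2.3.

Fix $0<\delta<1$ and apply Lemma 5.1 with $v=\delta w(t)$. Since $v^{-\kappa}g(t)=\delta^{-\kappa}\bar F(t)$, we get $\pi_v\star T(x)=o(\bar F(t))$. Moreover,
$$\begin{aligned}|T(x)-\pi_v\star T(x)|&\le\mathbb E\big[\bar F(t)-\bar F(te^{v\xi})\big]\\&\le\bar F(t)-\bar F\big(t(1+2\sqrt\delta\,w(t))\big)+\bar F(t)\Pr(\xi>\delta^{-1/2}).\end{aligned}$$
Divide by $\bar F(t)$, let $t\to\infty$, and then let $\delta\downarrow0$. By $(T1)$, $T(\log t)=o(\bar F(t))$. $\square$

#### 5.2.3 Proof of Theorem 3.1(ii)

*Step 1. Reduction.* Suppose that we have radii $t_n\to\infty$ and positive measures $\mu_n\le F/2$, with compact supports moving to infinity, such that
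$$\mu_n((t_n,\infty))\ge c\,\bar F(t_n),\qquad\epsilon_n:=\sup_{t>0}\frac{|I_n(t)|}{g(t)}\to0,\tag{7}$$
where $I_n(t)=\int c_k(t/r)\,\mu_n(dr)$ and $c_k$ is defined in the Appendix.

Pass to a subsequence along which the supports are disjoint and $\sum\epsilon_n<\infty$. Let $\chi=\sum_nd\mu_n/dF$, which takes values in $[0,\frac12]$, and define
$$\mathbb P(dx)=\big(1+\chi(\|x\|)\,Y(x/\|x\|)\big)\,\mathbb Q(dx).$$
This is a probability measure with radial law $F$. By (A1),
$$\mathbb P(H_{u,t})=g(t)+Y(u)\sum_nI_n(t).$$
Each $I_n(t)$ vanishes for large $t$, so the sum is $o(g(t))$. By (1), $HD(x,\mathbb P)\sim g(\|x\|)=HD(x,\mathbb Q)$. On the other hand,
$$\mathbb E[Y(\Theta)\mid R>t_n]\ge c\int Y^2\,d\sigma>0 .$$
It remains to construct the $\mu_n$.

*Step 2. When $(T2)_k$ fails: choice of the radii.* Let $j\in Z_k\cap[\alpha_-,\alpha_+]$, and let $\psi(x)=\log\bar F(e^x)+jx$. We claim that, for every $\ell>0$, there are arbitrarily large $x$ such that $\psi\ge\psi(x)-1$ on $[x-\ell,x+\ell]$. This is a weak form of the theorem of Drasin and Shea (1972) on Pólya peaks; we include a proof.

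Suppose that the claim fails for some $\ell$. Let $\psi_i$ be the minimum of $\psi$ on the block $[i\ell,(i+1)\ell]$. Then $\min(\psi_{i-1},\psi_{i+1})<\psi_i-1$ for all large $i$. If $\psi_{i+1}<\psi_i-1$ for one such $i$, the same holds for all later $i$. Otherwise, $\psi_{i-1}<\psi_i-1$ for all large $i$.

Since $\bar F$ is nonincreasing, $\psi_i\le\psi(x)\le\psi_{i-1}+2j\ell$ on block $i$. In the first case we obtain
$$\psi(y)\le\psi(x)-(y-x)/\ell+C\qquad(y\ge x\ge0),$$
so $\alpha_-\ge j+1/\ell$. In the second case we obtain $\psi(y)\ge\psi(x)+(y-x)/\ell-C$, so $\alpha_+\le j-1/\ell$. Both contradict the choice of $j$.

We can therefore choose $t_n$ with $t_ne^{-2n}\to\infty$ and
$$\bar F(t_ne^y)\ge e^{-1-jy}\,\bar F(t_n),\qquad|y|\le2n.\tag{8}$$

*Step 3. When $(T2)_k$ fails: the perturbation.* For large $r$, the monotonicity of $q$ gives
$$\bar F(r)/2\le F((r,Ar])\le C\,rF'(r).$$
In the variable $y=\log(r/t_n)$, the measure $F$ has density $rF'(r)$. Let $\mu_n$ have density
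$$\eta\,\bar F(t_n)\,e^{-jy}\,(1-|y|/n)_+$$
in the same variable. By (8), $\mu_n\le F/2$ for a small constant $\eta>0$ and all large $n$. Also $\mu_n((t_n,\infty))\ge c\bar F(t_n)$.

For $t=t_ne^x$,
$$I_n(t)=\eta\,\bar F(t_n)\,e^{-jx}\int_0^\infty c_k(e^{-y})\,e^{-jy}\,\big(1-|x+y|/n\big)_+\,dy .$$
By (A2), $\int_0^\infty c_k(e^{-y})e^{-jy}\,dy=\Lambda_k(j)/j=0$. The last factor in the integrand is $1/n$-Lipschitz, so
$$|I_n(t)|\le Cn^{-1}e^{-jx}\bar F(t_n).$$
We distinguish three ranges.

- If $x>n$, then $I_n(t)=0$.
- If $-2n\le x\le n$, then (2) and (8) give $g(t)\ge ce^{-jx}\bar F(t_n)$. Hence $|I_n(t)|\le Cg(t)/n$.
- If $x<-2n$, then $g(t)\ge ce^{2jn}\bar F(t_n)$ by monotonicity, while $|I_n(t)|\le\mu_n((0,\infty))\le Ce^{jn}\bar F(t_n)$.

Thus $\epsilon_n\le C/n$, and (7) holds.

*Step 4. When $(T1)$ fails.* There are $t_n\to\infty$ and $\delta_n\downarrow0$ such that, with $h_n=\delta_nw(t_n)t_n$ and $s_n=t_n+h_n$,
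$$p_n:=F((t_n,s_n])\ge c\,\bar F(t_n).$$
Let $\mu_n$ be the restriction of $F/2$ to $(t_n,s_n]$. Since $|c_k|\le c_0$,
$$|I_n(t)|\le Cp_n\big((s_n-t)_+/t_n\big)^\kappa.\tag{9}$$
In particular, $I_n(t)=0$ for $t>s_n$. Put $\ell_n=h_n/\sqrt{\delta_n}$, so that $h_n=o(\ell_n)$ and $\ell_n=o(t_n)$.

Suppose first that $t_n-2\ell_n\le t\le s_n$. Then (9) gives $|I_n(t)|\le C\delta_n^{\kappa/2}g(t_n)$. For $r>t_n$, we have $1-t_n/r\le(1-s_n/r)_++h_n/t_n$. Raising this to the power $\kappa$ and integrating,
$$g(t_n)\le Cg(s_n)+C\delta_n^\kappa\,g(t_n).$$
For large $n$ it follows that $g(t_n)\le Cg(t)$, so $|I_n(t)|\le C\delta_n^{\kappa/2}g(t)$.

Suppose next that $t<t_n-2\ell_n$. For $r\in[t_n-\ell_n,t_n]$, we have $1-t/r\ge(s_n-t)/(3t_n)$. By the monotonicity of $q$, this interval has $F$-mass at least $cp_n\ell_n/h_n$. Hence
$$g(t)\ge c\,\delta_n^{-1/2}p_n\big((s_n-t)/t_n\big)^\kappa,$$
and (9) gives $|I_n(t)|\le C\delta_n^{1/2}g(t)$. Again (7) holds, which proves (ii).

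The last assertion of the theorem follows because the spherical harmonics span a dense subspace of $C(S^{d-1})$, and $\bigcup_kZ_k$ is the set of positive integers. $\square$

#### 5.2.4 Proof of Corollary 3.2

The distribution $\mathbb P$ satisfies $(S_D)$, and Lemma 2.2 gives $g\asymp g_{\mathbb Q}$. So $F$ has the same indices as $F_{\mathbb Q}$, and Theorem 2.3 gives $g\sim g_{\mathbb Q}$.

Apply Lemma 5.1 to the radial law $F_{\mathbb Q}$, with $k=0$ and $T=(\bar F-\bar F_{\mathbb Q})\circ\exp$. Fix $0<\delta<1$, and put
$$v=\delta w_{\mathbb Q}(t),\qquad t_\pm=te^{\pm\sqrt\delta\,w_{\mathbb Q}(t)},\qquad p_\delta=\Pr(\xi\le\delta^{-1/2}).$$
By (A3) in the Gumbel case, and by regular variation otherwise,
$$g_{\mathbb Q}(t_-)=O(g_{\mathbb Q}(t)),\qquad\bar F_{\mathbb Q}(t_\pm)/\bar F_{\mathbb Q}(t)=1+O(\sqrt\delta)+o(1).$$
The lemma, used at $t$ and at $t_-$, yields
$$\bar F(t)\ge\mathbb E\,\bar F(te^{v\xi})\ge p_\delta\,\bar F_{\mathbb Q}(t_+)-o(\bar F_{\mathbb Q}(t)),$$
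$$p_\delta\,\bar F(t)\le\mathbb E\,\bar F(t_-e^{v\xi})\le\bar F_{\mathbb Q}(t_-)+o(\bar F_{\mathbb Q}(t)).$$
Letting $t\to\infty$ and then $\delta\downarrow0$, we get $\bar F\sim\bar F_{\mathbb Q}$. Then $w\sim w_{\mathbb Q}$, and the estimate for $\bar F_{\mathbb Q}(t_+)$ shows that $(T1)$ holds. Theorem 3.1(i) gives the remaining assertions. $\square$

#### 5.2.5 Proof of Theorem 3.4

Assume $(S_D)$, and fix $t_n\to\infty$ and $u_n,u_n'\in S^{d-1}$. It suffices to show that $f(t_nu_n)/f(t_nu_n')\to1$ along a subsequence.

Steps 1 to 3 concern cases (a) and (b). They use the parabolic rescaling familiar from the study of exceedances over halfspaces (Balkema and Embrechts (2007)).

*Step 1. A limit profile.* We show that $m\sim M\sim g$ and that, along a subsequence, there are $a_n=o(t_n)$ such that
$$g(t_n+a_ns)/g(t_n)\to\gamma(s)\quad\text{locally uniformly on }\mathbb R.\tag{10}$$
Here $\gamma$ is continuous and nonincreasing, is strictly decreasing where it is positive, and satisfies $\gamma(s)\le e^{1-s}$ and $\gamma(1)>0$.

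In case (b), this follows from Theorem 2.3 and (A3), with $a_n=a(t_n)$ and $\gamma(s)=e^{-s}$.

In case (a), every marginal is log-concave, so $m$ is log-concave by (1). It is positive and tends to $0$, so the slope of $\log m$ is eventually below a negative constant. Since $m\asymp g$ by Lemma 2.2, we get $\alpha_-=\infty$, and Theorem 2.3 gives $m\sim M\sim g$.

Define $a_n$ by $m(t_n+a_n)=m(t_n)/e$. The sequence $(a_n)$ is bounded, and log-concavity gives $m(t_n+a_ns)/m(t_n)\le e^{1-s}$.

If $\mathbb P(R<r_0)>\frac12$, every marginal gives more mass to $[-r_0,r_0]$ than to $[r_0,3r_0]$. Its density is therefore nonincreasing beyond $3r_0$, and $g$ is convex there. So the functions in (10) are eventually convex and uniformly bounded on each compact set. A subsequence converges to a convex function $\gamma$ with $\gamma(1)=1/e$ and $0\le\gamma(s)\le e^{1-s}$. Such a function has the stated properties.

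*Step 2. A limit measure.* Let $O_n$ be a linear isometry from $\mathbb R^{d-1}$ onto $u_n^\perp$. For $z=(y,h)\in\mathbb R^{d-1}\times\mathbb R$, set
$$L_nz=(t_n+a_nh)\,u_n+\sqrt{t_na_n}\,O_ny,\qquad S(z)=h+\|y\|^2/2 .$$
Then $\|L_nz\|=t_n+a_n(S(z)+o(1))$. The measure $\nu_n=\mathbb P(L_n\,\cdot)/g(t_n)$ has density $f_n=J_n\,f\circ L_n$, where the constant $J_n$ does not depend on $u_n$.

For $v\in\mathbb R^{d-1}$ and $s\in\mathbb R$, consider the halfspace
$$E_{v,s}=\{h+\langle v,y\rangle\ge s+\|v\|^2/2\}=\{S(z)\ge s+\|y-v\|^2/2\}.$$
Its image under $L_n$ is at distance $t_n+a_n(s+o(1))$ from the origin. By (1), Lemma 2.2 and (10),
$$\gamma(s)\le\liminf_n\nu_n(E_{v,s})\le\limsup_n\nu_n(E_{v,s})\le(d+1)\gamma(s).\tag{11}$$
Every compact set lies in some $E_{0,s}$, so a subsequence of $(\nu_n)$ converges vaguely to a measure $\nu$. We claim that
$$\nu(E_{v,s})=\gamma(s)\qquad\text{for all }v,s.\tag{12}$$

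For the lower bound, remove from $E_{v,s}$ the $2(d-1)$ halfspaces $E_{v\pm e_i,s'}$. What remains is bounded, so (11) gives $\nu(E_{v,s})\ge\gamma(s)-C\gamma(s')$. Let $s'\to\infty$.

For the upper bound, it suffices by continuity of $\gamma$ to show that the interior of $E_{v,s}$ has $\nu$-mass at most $\gamma(s)$. If $\gamma(s)=0$, this follows from (11). Otherwise let $z_0=(v,s-\|v\|^2/2)$, so that $S(z_0)=s$. For every fixed $z$,
$$HD(L_nz,\mathbb P)/g(t_n)\to\gamma(S(z)).$$
Hence there are closed halfspaces $E_n$, with $z_0$ on their boundary, such that $\nu_n(E_n)\to\gamma(s)$. A point $z$ with $S(z)<s$ has $\gamma(S(z))>\gamma(s)$, so it lies outside $E_n$ for large $n$.

The interior of any limit of the $E_n$ therefore misses the convex set $\{S<s\}$. This set has a unique tangent hyperplane at $z_0$, so $E_n\to E_{v,s}$. Each compact subset of the interior of $E_{v,s}$ is then contained in $E_n$ for large $n$, and (12) follows.

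*Step 3. Identification of the limit.* Use $(y,S)$ as coordinates, and put $\tilde\nu=e^S\nu$. A unit cube centred at $(v,s)$ lies in $E_{v,s-C}$. By (12) and $\gamma(s)\le e^{1-s}$, the $\tilde\nu$-masses of unit cubes are uniformly bounded. Equation (12) reads
$$\int K_0(y-v,S-s)\,\tilde\nu(dy,dS)=e^s\gamma(s),\qquad K_0(y,S)=e^{-S}\mathbf 1_{\{S\ge\|y\|^2/2\}}.$$
The kernel $K_0$ is integrable, and its Fourier transform
$$\hat K_0(\omega,\tau)=(2\pi)^\kappa(1+i\tau)^{-\kappa-1}\exp\Big(-\frac{\|\omega\|^2}{2(1+i\tau)}\Big)$$
has no zero.

Suppose that $\nu'$ also satisfies (12). Convolving $\tilde\nu-\tilde\nu'$ with any continuous function of compact support gives a bounded function orthogonal to all translates of $K_0$. It vanishes by Wiener's theorem, so $\nu'=\nu$.

Thus the sequence $(u_n')$ produces the same limit $\nu$, along a further subsequence. Also, $\nu$ is invariant under the maps $(y,S)\mapsto(y+v,S)$, since they preserve (12).

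In case (b), uniqueness shows that $\nu$ has density $\varphi=(2\pi)^{-\kappa}e^{-S}$.

In case (a), apply Borell's results to the restrictions of $\nu_n$ to large balls with $\nu$-null boundary. They show that $\nu$ is log-concave in the coordinates $(y,h)$, so its support is convex. By invariance and $\gamma(1)>0$, the support contains a paraboloid $\{S=s_1\}$ with $s_1\ge1$, and hence its convex hull $\{S\le s_1\}$. So $\nu$ has a log-concave density $\varphi$, which is positive and continuous near the origin.

In both cases, set $z_*=0$.

*Step 4. Case (c).* Here $(T1)$ holds, so Theorem 3.1(i) gives $(S_\Theta)$. Take rotations $O_n$ with $O_ne_1=u_n$, and set
$$f_n(z)=t_n^d\,f(t_nO_nz)/\bar F(t_n),\qquad z_*=e_1 .$$
By $(S_\Theta)$ and regular variation, $f_n(z)\,dz$ converges vaguely on $\mathbb R^d\setminus\{0\}$ to $\varphi(z)\,dz$, where $\varphi(z)=c\|z\|^{-d-\alpha}$. The limit for $(u_n')$ is the same.

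*Step 5. Pointwise convergence.* In all three cases, it remains to show that $f_n(z_*)\to\varphi(z_*)$.

Suppose that $\varphi$ is continuous near a point $z_1$ and that $\varphi(z_1)>\beta$. Take a small simplex with $z_1$ in its interior, and much smaller balls around its vertices. By vague convergence, each ball eventually contains a point where $f_n>\beta$. By quasi-concavity,
$$f_n>\beta\ \text{ on a fixed neighbourhood of }z_1,\text{ for all large }n.\tag{13}$$
In particular, $\liminf f_n(z_*)\ge\varphi(z_*)$.

Suppose now that $f_n(z_*)>\beta>\varphi(z_*)$ for infinitely many $n$.

In cases (b) and (c), $\varphi$ is unbounded, so (13) gives a fixed ball on which $f_n>\beta$. For the $n$ considered, $f_n>\beta$ on the convex hull of this ball and $z_*$. Vague convergence and continuity give $\varphi(z_*)\ge\beta$, a contradiction.

In case (a), log-concavity gives $f_n(z)^2\ge f_n(z_*)f_n(2z-z_*)$. By (13), for any $0<\beta'<\varphi(z_*)$, we get $f_n^2\ge\beta\beta'$ on a fixed neighbourhood of $z_*$. Hence $\varphi(z_*)^2\ge\beta\varphi(z_*)$, again a contradiction.

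So $f_n(z_*)\to\varphi(z_*)>0$ for both $(u_n)$ and $(u_n')$, with the same normalising constants. This proves $(S_f)$.

*Step 6. Integer indices.* Let $Y\not\equiv0$ be a spherical harmonic of degree $\alpha+2$. For small $\eta>0$, the function
$$N(x)=\|x\|\,\big(1+\eta Y(x/\|x\|)\big)^{-1/(d+\alpha)}$$
is convex, being a homogeneous perturbation of the norm that is $C^2$-small on the sphere. The density $f=c\max(1,N)^{-d-\alpha}$ is positive, continuous and quasi-concave.

Outside a ball, $f(x)=c\|x\|^{-d-\alpha}(1+\eta Y(x/\|x\|))$, so $(S_f)$ and $(S_\Theta)$ fail. For large $t$, (A1) and (A2) give
$$\mathbb P(H_{u,t})=c't^{-\alpha}\big(\Lambda_0(\alpha)+\eta\Lambda_{\alpha+2}(\alpha)Y(u)\big)=c'\Lambda_0(\alpha)\,t^{-\alpha}.$$
By (1), the depth is spherical outside a ball. $\square$

### 5.3 Proof of Proposition 4.1

By Theorem 2.3, we may replace $HD(x,\mathbb P)$ by $g(t_n)=\mathbb E\,\hat g_n(t_n)$. We have
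$$\mathbb E\,c_0(t/R)^2\le Cg(t)^2/\bar F(t).$$
Under regular variation, this follows from $g\asymp\bar F$. In the Gumbel case, it follows from (A3) in dimensions $d$ and $2d-1$, since $c_0(s)^2\asymp(1-s)_+^{2\kappa}$.

The variance of $\hat g_n(t_n)/g(t_n)$ is therefore $O(1/(n\bar F(t_n)))$, which proves sufficiency. If $n\bar F(t_n)$ is bounded along a subsequence, then $\hat g_n(t_n)=0$ with probability $(1-\bar F(t_n))^n$. This probability is bounded away from $0$ along that subsequence. $\square$

## 6 Conclusion

Asymptotic symmetry always passes from the density to the halfspace depth, but the reverse passage depends on the tail. For radial laws with a positive lower index and an eventually nonincreasing density generator, there are exactly two ways for the directions of the extremes to escape the depth. Either the Matuszewska interval contains an integer, or the tail concentrates on shells too thin for the depth to resolve. The second can happen even with Gaussian decay on the logarithmic scale. For positive log-concave densities, the theorem of SKV is an equivalence.

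We have not characterised the case $\alpha_-=0$, where Theorem 2.3 can fail. We also do not know the best stability exponent in dimension $d\ge3$.

## Appendix: Classical tools

**Spherical harmonics** (Groemer (1996), Chapter 3). Let $P_k$ be the Legendre polynomial of degree $k$ in dimension $d$, normalised by $P_k(1)=1$. Then $|P_k|\le1$ on $[-1,1]$. For a bounded measurable function $h$ and a spherical harmonic $Y$ of degree $k$, the Funk–Hecke formula states that
$$\int h(\langle u,\theta\rangle)\,Y(\theta)\,\sigma(d\theta)=\mathbb E[h(U_1)P_k(U_1)]\;Y(u).\tag{A1}$$
We write $c_k(s)=\mathbb E[P_k(U_1);U_1\ge s]$. For $\operatorname{Re}z>0$,
$$\Lambda_k(z):=\mathbb E\big[(U_1)_+^z\,P_k(U_1)\big]=\frac{\Gamma(d/2)}{2\sqrt\pi}\;\frac{\Gamma\big(\frac{z+1}2\big)\,\Gamma\big(\frac{z+2}2\big)}{\Gamma\big(\frac{z-k+2}2\big)\,\Gamma\big(\frac{z+k+d}2\big)}.\tag{A2}$$
For $\operatorname{Re}z>k$, this follows from Rodrigues' formula, $k$ integrations by parts and a beta integral. It extends by analytic continuation. The zeros of $\Lambda_k$ in $\operatorname{Re}z>0$ are exactly the points of $Z_k$.

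**Domains of attraction.** We call $\bar F$ regularly varying with index $\alpha$ if $\bar F(\lambda t)/\bar F(t)\to\lambda^{-\alpha}$ for all $\lambda>0$. It is in the Gumbel domain if $\bar F(t+sa(t))/\bar F(t)\to e^{-s}$ for all real $s$ and some positive function $a$. In that case $a(t)=o(t)$, $a(t+sa(t))\sim a(t)$ locally uniformly in $s$, and $\alpha_-=\infty$. Moreover, by Berman (1992), Section 12.3,
$$g(t)\sim\frac{\Gamma(d/2)}{2\sqrt\pi}\Big(\frac{2a(t)}t\Big)^{\kappa}\bar F(t).\tag{A3}$$
In particular, $w(t)$ is equivalent to a constant multiple of $a(t)/t$.

**Wiener's theorem** (Rudin (1991), Chapter 9). If the Fourier transform of $K_0\in L^1(\mathbb R^d)$ has no zero, then the translates of $K_0$ span a dense subspace of $L^1(\mathbb R^d)$.

**Log-concave measures** (Borell (1974)). Marginals and weak limits of log-concave probability measures are log-concave. Such a measure has convex support. If the support has nonempty interior, the measure has a log-concave density, which is positive and continuous on that interior.
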